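\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\renewcommand\P{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\En{\mathcal{E}}
\newcommand\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{open}[theorem]{Open Problem}

\title[The Worst-Case Probability of an LU Factorization]{The Worst-Case Probability of an LU Factorization for Random Matrices with Small Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider an $n\times n$ matrix with independent discrete entries, none of which takes any value with probability above $p$. Orellana Mateo, Urschel, and West showed that, for real entries, all leading principal minors are non-zero with probability at least $1-\frac53p-O(p^{1+\alpha})$ for a small $\alpha>0$. We prove that, as $p\to0$ and uniformly in $n\ge4$, the infimum of this probability is
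\[1-\tfrac53p-2p^2+\big(\tfrac15-2\rho^2\big)p^3+o(p^3),\]
where $\rho$ is the distance from $1/p$ to the nearest even integer. Thus the best exponent is $\alpha=1$, and the expansion in powers of $p$ ends at the quadratic term. The bound is attained by zero together with a geometric progression taken with both signs. For complex entries and fixed $n\ge3$, we prove the bound $1-2p-3p^2-O(p^{2+\eps})$, which is attained when $1/p$ is an integer. Both results rest on a power-saving estimate for complex singular matrices of fixed size with no two dependent rows or columns.
\end{abstract}

\maketitle

\section{Introduction}

Gaussian elimination without pivoting computes an LU factorization of a matrix $A$ as long as it meets no zero pivot. Write $\Delta_k$ for the leading $k\times k$ principal minor of $A$. The first zero pivot appears at step
\[T=\min\{k:\Delta_k=0\},\]
and $A$ is called \emph{strongly non-singular} if there is no such step, in which case we set $T=\infty$.

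This paper asks which random matrices are the most likely to produce a zero pivot. Let $M_n(p)=(a_{ij})$ stand for any $n\times n$ matrix with independent discrete entries such that $\P[a_{ij}=x]\le p$ for all $i,j,x$. The entries need not have the same law. When they are all copies of $\xi$, we write $M_n(\xi)$. We study the limit $p\to0$, where the question connects two lines of work.

\subsection{LU factorization of discrete random matrices}
Orellana Mateo, Urschel, and West \cite[Theorem 1.3]{OUW} proved that, for real entries,
\begin{equation}\label{eq:OUW}
\P[M_n(p)\text{ is strongly non-singular}]\ge1-\tfrac53p-O(p^{1+\alpha}).
\end{equation}
They also showed that the uniform law on zero and the first powers of two attains the constant $5/3$. This constant comes from the first two pivots. Each later pivot is bounded by $O(p^{27/26})$ through an Elekes--Szab\'o type theorem, which allows any $\alpha<1/26$. Very late pivots are controlled by exponential bounds on the singularity probability. Under the atom condition alone, such a bound is due to Hunter, Kwan, and Sauermann \cite{HKS}; see also \cite{Pola}.

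\subsection{Singular matrices of fixed size}
For a fixed finitely supported law and $n\to\infty$, the singularity probability is well understood \cite{JSS}. The opposite regime amounts to counting singular matrices of fixed size with entries in a set $X$ of $N$ numbers. For integers of bounded size the count has order $N^{n^2-n}\log N$ \cite{Katz}. For arbitrary $X\subset\R$, Shkredov and Shparlinski \cite{SS} obtained $O(N^{15/2})$ for $n=3$ and $O(N^{n^2-2+2/n})$ for $n\ge4$. They conjectured $O(N^{n^2-c\log n})$ and noted that geometric progressions give at least a constant times $N^{n^2-n+1}$. Sets inside a multiplicative group of finite rank are studied in \cite{MOS}.

\subsection{Contributions}
We prove three results. The first determines how far \eqref{eq:OUW} can be improved. Write $\frac{1-p}{2p}=M+\vartheta$ with $M$ an integer and $0\le\vartheta<1$. Let $\xi_p$ take each of the values $0,\pm2,\dots,\pm2^M$ with probability $p$, and each of $\pm2^{M+1}$ with probability $\vartheta p$. When $p=1/N$, let $\zeta_p$ be uniform on $\{0,1,2,4,\dots,2^{N-2}\}$, the example of \cite{OUW}.

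\begin{theorem}\label{thm:real}
Let $\rho$ be the distance from $1/p$ to the nearest even integer. As $p\to0$, uniformly over $n\ge4$ and over all $M_n(p)$ with real entries,
\[\P[M_n(p)\text{ is strongly non-singular}]\ge1-\frac53p-2p^2+\Big(\frac15-2\rho^2\Big)p^3-o(p^3).\]
Equality holds, up to $o(p^3)$, for $M_n(\xi_p)$. For $M_n(\zeta_p)$ the probability is $1-\frac53p-2p^2+\frac{23}{15}p^3+o(p^3)$.
\end{theorem}

So \eqref{eq:OUW} holds with $\alpha=1$ and with no larger exponent. The coefficient of $p^3$ oscillates over $[-\frac95,\frac15]$, and hence no polynomial in $p$ gives the worst case to within $o(p^3)$. The example $\zeta_p$ is extremal to second order but not to third.

The second result shows that the constant $5/3$ is particular to the real numbers.

\begin{theorem}\label{thm:complex}
There is an absolute constant $\eps>0$ such that, for every fixed $K \in \mathbb N$, all $3\le n\le p^{-K}$, and all $M_n(p)$ with complex entries,
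\[\P[M_n(p)\text{ is strongly non-singular}]\ge1-2p-3p^2-O_K(p^{2+\eps}).\]
Equality holds, up to the error term, if $p=1/N$ and the entries are uniform on zero and the $(N-1)$th roots of unity.
\end{theorem}

The third result is the main tool for the other two. Call a matrix \emph{degenerate} if two of its rows, or two of its columns, are linearly dependent. This happens to $M_n(p)$ with probability $O_n(p^{n-1})$. All other causes of singularity are polynomially less likely than this bound.

\begin{theorem}\label{thm:structure}
For every $n\ge3$ there is $\eps_n\in(0,1)$ such that, for every set $X$ of $N$ complex numbers, $X^{n\times n}$ contains $O_n(N^{n^2-n+1-\eps_n})$ non-degenerate singular matrices. Consequently, for complex entries,
\[\P[M_n(p)\text{ is singular and non-degenerate}]=O_n(p^{n-1+\eps_n}).\]
\end{theorem}

This gives the worst case for each individual pivot.

\begin{corollary}\label{cor:pivot}
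Fix $k\ge3$. The supremum of $\P[T=k]$ over all $M_k(p)$ is $c_kp^{k-1}+O_k(p^{k-1+\eps_k})$, where $c_k=\frac{4(k-1)}{k+1}$ for real entries and $c_k=2(k-1)$ for complex entries.
\end{corollary}

Theorem \ref{thm:structure} alone leaves an error of $p^{2+\eps}$ at the third pivot. To reach the cubic term, we show that nearly extremal entries are close to a common geometric progression. We then show that mass placed far from the progression costs more than it gains.

Our exponents $\eps_n$ are small. The integer count of \cite{Katz} rules out $\eps_n=1$, and we do not know what happens below this value.

\begin{open}
Does Theorem \ref{thm:structure} hold for every $\eps_n<1$?
\end{open}

\subsection{Remainder of paper}
Section \ref{sec:count} contains the proof of Theorem \ref{thm:structure}. Section \ref{sec:complex} treats complex entries and Section \ref{sec:real} treats real entries. Each of the last two proves its half of Corollary \ref{cor:pivot}.

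\section{Singular Matrices with Entries in a Finite Set}\label{sec:count}

We split $X$ into a few pieces lying in multiplicative groups of small rank, and a remainder $Y$ that has little in common with any such group. Unit equations handle the pieces. An incidence bound, improved by averaging over dilations by $Y$, handles the remainder.

In this section $n\ge3$ is fixed, $N=|X|$ is large, and implied constants may depend on $n$. A singular matrix is \emph{minimally singular} if all its cofactors are non-zero. A $j$-flat is a complex affine subspace of dimension $j$.

\subsection{Flats in a complex grid}
We use two standard facts. First, for finite $X\subset\R^2$ and $r\ge1$, there is a non-constant real polynomial $P$ of degree $O(\sqrt r)$ such that each component of $\{P\ne0\}$ contains at most $|X|/r$ points of $X$ \cite[Theorem 4.1]{GK}. Second, the signs of $s$ polynomials of degree at most $D$ divide $\R^k$ into sets with $O_{s,k}(D^k)$ connected components in total \cite[Chapter 7]{BPR}. The idea of partitioning each factor of a complex grid separately is due to Solymosi and de Zeeuw \cite{SZ}.

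\begin{lemma}\label{lm:partition}
Let $r\ge1$. Every finite $X\subset\CC$ can be given a partition into parts of size at most $\max\{1,|X|/r\}$ so that the following holds. For any finite $X_1,\dots,X_d\subset\CC$, each $j$-flat in $\CC^d$ meets $O_d(r^j)$ of the products $B_1\times\dots\times B_d$, where $B_i$ is a part of $X_i$.
\end{lemma}

\begin{proof}
Identify $\CC$ with $\R^2$ and take $P$ as above. We may assume that $P$ is square-free and, after a rotation, coprime to $\partial_yP$. By B\'ezout's theorem, $\Sigma=\{P=\partial_yP=0\}$ has $O(r)$ points. The set $\{P=0\}\setminus\Sigma$ has $O(r)$ components, each the graph of a function on an open interval. Cover the points of $X$ on these graphs by $O(r)$ disjoint closed arcs, each containing at most $\max\{1,|X|/r\}$ of them.

The \emph{cells} are these arcs, the points of $\Sigma$, and the components of $\{P\ne0\}$. They partition $X$. Call the points of $\Sigma$ and the ends of the arcs \emph{endpoints}.

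Let $P_i$ be the polynomial of $X_i$. We show by induction on $j$ that a $j$-flat $F$ meets $O(r^j)$ products of cells. The case $j=0$ is trivial. The signs of the $P_i(x_i)$ divide $F\cong\R^{2j}$ into $O(r^j)$ connected sets $\Omega$, and each $\Omega$ is contained in at most one product.

Suppose that a product $Q$ meets $\Omega$ without containing it. A coordinate with $P_i(x_i)\ne0$ stays in one cell throughout $\Omega$, so $Q\cap\Omega$ is closed in $\Omega$. By connectedness, some $x\in Q\cap\Omega$ is a limit of points of $\Omega\setminus Q$. Then $x_i$ is an endpoint for some coordinate $i$ that is not constant on $F$. Hence $Q$ meets one of $O(r)$ flats $F\cap\{x_i=z\}$ of dimension $j-1$, and the induction hypothesis applies.
\end{proof}

Solymosi and T\'oth \cite[Lemma 5]{ST} bounded the number of rich flats in a homogeneous real point set by a multiscale argument. The next lemma is an analogue for arbitrary complex grids.

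\begin{lemma}\label{lm:flats}
For $0\le j<d$ and $\eps>0$,
\[\sum_F|F\cap X^d|^{d+1}=O_{d,\eps}\big(N^{d(j+1)+\eps}\big),\]
where $F$ runs over the $j$-flats spanned by points of $X^d$.
\end{lemma}

\begin{proof}
Assume $j\ge1$. Fix an integer $L\ge d^2/\eps$ and put $r=N^{1/L}$. Iterating Lemma \ref{lm:partition} gives nested partitions of $X$ at levels $L,\dots,0$. The only part of level $L$ is $X$, and parts of level $\ell$ have size at most $r^\ell$. A \emph{box} of level $\ell$ is a product of $d$ such parts. Inside one box of level $\ell$, an $i$-flat meets $O(r^{i(\ell-\ell')})$ boxes of level $\ell'\le\ell$.

For $x\in F\cap X^d$ and $1\le i\le j$, let $\ell_i\ge1$ be the least level at which the points of $F$ in the box of $x$ span a flat of dimension at least $i$. Call $(\ell_1,\dots,\ell_j)$ the type of $x$ in $F$. There are $O(1)$ types. Fix one, let $k(F)$ count the points of $F$ of this type, and put $s=\sum_{i\le j}\ell_i$.

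If $x$ has this type, then $F$ is spanned by $x,y_1,\dots,y_j$, where $y_i$ lies in the level $\ell_i$ box of $x$. Hence $\sum_Fk(F)\le N^dr^{ds}$.

Next, set $\ell_{j+1}=L+1$ and let $b_i$ count the boxes of level $\ell_i-1$ that contain a point of $F$ of this type. In such a box the points of $F$ lie in an $(i-1)$-flat. Therefore $k(F)=b_1$, $b_i=O(r^{i(\ell_{i+1}-\ell_i)}b_{i+1})$, and $b_{j+1}\le1$. This gives $k(F)=O(r^{j(L+1)-s})$. Together, the two bounds give $\sum_Fk(F)^{d+1}=O(N^{d(j+1)}r^{jd})$.
\end{proof}

\subsection{Bounding matrices over a group of small rank}
The rank of a group $\Gamma\subset\CC^*$ is $\dim_{\mathbb Q}(\Gamma\otimes\mathbb Q)$.

\begin{theorem}[{\cite[Theorem 6.2]{AV}}]\label{thm:AV}
Let $\Gamma\subset\CC^*$ have rank $R$ and let $c_1,\dots,c_k\in\CC^*$. The equation $c_1x_1+\dots+c_kx_k=1$ has at most $(8k)^{4k^4(k+kR+1)}$ solutions in $\Gamma^k$ with no vanishing subsum.
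\end{theorem}

This confines singular matrices to cosets of tori. We bound the dimension of these cosets with the logarithmic Gauss map, familiar from Kapranov's work on discriminants \cite{Kap}.

\begin{lemma}\label{lm:lowrank}
If $X\subset\Gamma\cup\{0\}$ and $\Gamma$ has rank $R$, then $X^{n\times n}$ contains at most $C_n^{R+1}N^{n^2-n}$ minimally singular matrices.
\end{lemma}

\begin{proof}
Fix the set $I$ of positions of the non-zero entries. Split the non-zero terms in the expansion of the determinant into minimal vanishing subsums. By Theorem \ref{thm:AV}, there are $O(1)^{R+1}$ choices for this splitting and for the ratios of the terms within each subsum.

Each choice defines a set $V\subset(\CC^*)^I$ of singular matrices by setting certain Laurent monomials equal to constants. Let $\mathcal L\subset\CC^I$ be the span of their exponent vectors. If $V$ is non-empty, it is a complex manifold of dimension $e=|I|-\dim\mathcal L$. Some $e$ of the entries determine a point of $V$ up to $O(1)$ choices, so $|V\cap X^I|=O(N^e)$.

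Suppose that $A\in V$ is minimally singular. Its cofactors have the form $u_iv_j$ with all $u_i,v_j\ne0$. If $(b_{ij})$ annihilates $\mathcal L$, then $(a_{ij}\exp(tb_{ij}))\in V$ for all $t$. Differentiating the determinant at $t=0$ gives $\sum b_{ij}u_ia_{ij}v_j=0$, so $(u_ia_{ij}v_j)\in\mathcal L$. Thus $A=D_1BD_2$, where $B\in\mathcal L$ and $D_1,D_2$ are diagonal with first entry $1$. The minimally singular matrices form an open subset of $V$, so comparing dimensions yields
\[e\le\dim\mathcal L+2n-2\le n^2-e+2n-2.\]
Hence $e\le n^2-n+1-\frac12(n-2)^2$. As $e$ is an integer and $n\ge3$, we get $e\le n^2-n$.
\end{proof}

\subsection{Sets that avoid groups of small rank}
Call $Y\subset X\setminus\{0\}$ \emph{$\delta$-spread} if $|Y\cap\Gamma|\le N^{1-\delta}$ for every group $\Gamma$ of rank at most $\delta\log N$. All convolutions below are multiplicative. We need two theorems, in which $K\ge2$ and $C$ is absolute.
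\begin{itemize}
\item (Balog--Szemer\'edi--Gowers \cite[Section 2.5]{TV}.) If $\|1_A*1_A\|_2^2\ge|A|^3/K$, then some $A'\subset A$ has $|A'|\ge K^{-C}|A|$ and $|A'A'|\le K^C|A'|$.
\item (Gowers--Green--Manners--Tao \cite[Theorem 1.3]{GGMT}.) If $A\subset\mathbb Z^D$ and $|A+A|\le K|A|$, then at least $K^{-C}|A|$ points of $A$ lie in an affine subspace of dimension at most $C\log K$.
\end{itemize}
Theorems of Freiman type were combined with unit equations by Chang \cite{Chang} and Mudgal \cite{Mud}. The next lemma is in the spirit of the asymmetric Balog--Szemer\'edi--Gowers theorem \cite[Section 2.6]{TV}.

\begin{lemma}\label{lm:expand}
For each $\delta>0$ there is $\eta\in(0,\frac12]$ such that the following holds for large $N$. If $Y$ is $\delta$-spread, $f:\CC^*\to[0,\infty)$ is supported on at most $N^n$ points, and $s\ge2$, then
\[\sum_{t\in\CC^*}\Big(\sum_{a\in Y}f(at)\Big)^s\le N^{s-2\eta}\sum_{t\in\CC^*}f(t)^s.\]
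\end{lemma}

\begin{proof}
Since $(\sum_af(at))^{s/2}\le N^{s/2-1}\sum_af(at)^{s/2}$, it suffices to treat $s=2$. Let $J$ be a large constant, put $\eta=2^{-J}$, and suppose that the inequality fails. Let $\mu$ be the uniform probability measure on $Y$ and let $g(t)=f(1/t)$. Then $|Y|\ge N^{1-\eta}$ and $\|\mu*g\|_2\ge N^{-\eta}\|g\|_2$. By Plancherel's theorem and the inequalities of Jensen and Young,
\[N^{-1}\|g\|_2\le\|\mu^{*2^J}*g\|_2\le\|\mu^{*2^J}\|_2\,N^{n/2}\|g\|_2.\]
So $\|\mu^{*2^J}\|_2\ge N^{-n}$, and some $\nu=\mu^{*2^j}$ with $j<J$ satisfies $\|\nu*\nu\|_2\ge N^{-n/J}\|\nu\|_2$.

Put $K=N^{3n/J}$. Split $\nu$ into $O_J(\log N)$ dyadic level sets and apply the triangle inequality to $\|\hat\nu\|_4=\|\nu*\nu\|_2^{1/2}$. This gives a set $A$ and a number $t$, with $t\le\nu<2t$ on $A$, such that
\[t^4\|1_A*1_A\|_2^2\ge K^{-1}\|\nu\|_2^2\ge K^{-1}t^2|A|.\]
As $t|A|\le1$, we have $\|1_A*1_A\|_2^2\ge|A|^3/K$. As $\|1_A*1_A\|_2^2\le|A|^3$, we have $t|A|\ge K^{-1/2}$.

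Take $A'$ from the first theorem above. Let $\pi$ be the map from the group generated by $A'$ to its quotient by torsion, which is some $\mathbb Z^D$. Losing a factor $O_J(\log N)\le K$, we may assume that the non-empty fibres of $\pi$ in $A'$ have sizes within a factor of two of each other. Then $|\pi(A')+\pi(A')|\le K^{O(1)}|\pi(A')|$. The second theorem now gives a group $\Gamma$ of rank $O(\log K)$ with $\nu(\Gamma)\ge K^{-O(1)}$, where the constants are absolute.

Since $\nu$ is an average of dilates of $\mu$, some coset of $\Gamma$ has $\mu$-measure at least $K^{-O(1)}$. Thus a group of rank $O(\log K)$ contains $N^{1-\eta}K^{-O(1)}$ elements of $Y$. For $J$ large in terms of $n$ and $\delta$, this is a contradiction.
\end{proof}

\subsection{Bounding matrices with an entry in a spread set}
Fix $\delta>0$, a $\delta$-spread set $Y$, and the corresponding $\eta$. Put $d=n-1$ and $\delta_j=\eta/(8n^2)^j$. Call a linear subspace of $\CC^n$ of dimension $j\in\{1,\dots,d\}$ \emph{rich} if it contains at least $N^{1-\delta_j}$ points of $Y\times X^d$.

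\begin{lemma}\label{lm:rich}
The number of inclusion-minimal rich subspaces of dimension $j$ is $O(N^{dj-3n\delta_j})$.
\end{lemma}

\begin{proof}
Let $j=1$. By Lemma \ref{lm:expand} with $f=1_{X\setminus\{0\}}$, there are at most $N^{3-2\eta}+N^2$ proportional pairs in $Y\times X$. So there are at most $2N^{d+2-2\eta}$ in $Y\times X^d$. A rich line accounts for at least $N^{2-2\delta_1}$ of them, and $2\eta-2\delta_1\ge3n\delta_1$.

Let $j\ge2$. Partition $X$ by Lemma \ref{lm:partition} with $r=N^{4n\delta_j}$, and note that $r^j\le N^{\delta_{j-1}/2}$. A minimal rich subspace $W$ meets at most $Cr^j$ products of parts. Hence at least half of its points in $Y\times X^d$ lie in products that contain at least $q=N^{1-\delta_j}/(2Cr^j)$ of these points. By minimality, a proper subspace of $W$ contains fewer than $N^{1-\delta_{j-1}}\le q/2$ of them.

So $W$ has at least $\frac12N^{1-\delta_j}(q/2)^{j-1}$ ordered bases whose vectors share a product. In all, there are at most $N^n(N/r)^{n(j-1)}$ ordered $j$-tuples that share a product. The number of subspaces $W$ is therefore $O(N^{dj+j\delta_j}r^{-(n-j)(j-1)})$, and $(n-j)(j-1)\ge1$.
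\end{proof}

Let $Z$ be the number of singular matrices in $X^{n\times n}$, and put $\Theta=N^{nd+1}=N^{n^2-n+1}$.

\begin{lemma}\label{lm:spread}
For some $c=c(n,\delta)>0$, the number of minimally singular matrices in $X^{n\times n}$ with an entry in $Y$ is $O(N^{-c}(Z+\Theta))$.
\end{lemma}

\begin{proof}
We may assume $a_{11}\in Y$. Let $H$ run over the linear hyperplanes spanned by points of $X^n$ whose equation involves all $n$ coordinates. Put $k(H)=|H\cap X^n|$ and $k_Y(H)=|H\cap(Y\times X^d)|$, and let $g(H)$ count the ordered bases of $H$ in $X^n$. The last $d$ rows of our matrix form such a basis, so it suffices to bound $\sum k_Y(H)g(H)$.

Since $g\le k^d$, we have
\begin{equation}\label{eq:g}
\sum_Hg(H)^{n/d}\le\sum_Hk(H)g(H)\le Z.
\end{equation}
Also, if $W$ is a subspace of dimension $j$, then
\begin{equation}\label{eq:extend}
\sum_{H\supset W,\ k(H)\le B}g(H)\le2^dN^{n(d-j)}B^j.
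\end{equation}
Indeed, some $d-j$ vectors of the basis span $H$ together with $W$, and each of the others has at most $B$ choices. Put $\kappa=\delta_d$.

\smallskip\noindent\emph{Hyperplanes with $k(H)\le N^{1+\kappa}$.} Those that are not rich contribute at most $N^{1-\kappa}\sum g(H)\le N^{-\kappa}\Theta$. A rich one contains a minimal rich subspace. By Lemma \ref{lm:rich} and \eqref{eq:extend}, the rich ones contribute at most a constant times
\[N^{1+\kappa}\sum_{j=1}^dN^{dj-3n\kappa}N^{n(d-j)}N^{(1+\kappa)j}=O(N^{-\kappa}\Theta).\]

For the remaining hyperplanes, write $k_Y(H)=\sum_{a\in Y}|H_a|$, where $H_a=\{x\in X^d:(a,x)\in H\}$. Call the slice $H_a$ \emph{full} if it spans a $(d-1)$-flat.

\smallskip\noindent\emph{Full slices.} Let $k'(H)$ be their total size. Write $H=\{(a,x):w\cdot x=at\}$ with $w_1=1$ and $t\ne0$. Let $f_w(s)$ be the number of points of $X^d$ on the flat $\{w\cdot x=s\}$ if these points span it, and zero otherwise. Then $k'(H)=\sum_{a\in Y}f_w(at)$. Lemmas \ref{lm:expand} and \ref{lm:flats} give
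\[\sum_Hk'(H)^n\le N^{n-2\eta}\sum_{w,s}f_w(s)^n=O(N^{n+d^2-\eta})=O(N^{-\eta}\Theta).\]
By H\"older's inequality and \eqref{eq:g}, $\sum k'(H)g(H)=O(N^{-\eta/n}(Z+\Theta))$.

\smallskip\noindent\emph{Other slices.} Restrict to $KN<k(H)\le2KN$, where $K=2^iN^\kappa$ and $i\ge0$. Put $b=K^{1-1/(2d)}$. The slices with fewer than $b$ points contain at most $K^{-1/(2d)}k(H)$ points together, so they contribute at most $K^{-1/(2d)}Z$.

Any other slice that is not full equals $F\cap X^d$ for a spanned $j$-flat $F$ with $j\le d-2$. By Lemma \ref{lm:flats}, the spanned $j$-flats with at least $b$ points satisfy $\sum|F\cap X^d|=O(b^{-d}N^{d(j+1)+\kappa/4})$. Given $a$ and $F$, the hyperplane $H$ contains the linear span of $\{a\}\times F$, which has dimension $j+1$. By \eqref{eq:extend}, the contribution is at most a constant times
\[N\sum_{j=0}^{d-2}b^{-d}N^{d(j+1)+\kappa/4}N^{n(d-j-1)}(KN)^{j+1}=O(K^{-1/2}N^{\kappa/4}\Theta).\]
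Summing over $i$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}
\begin{proof}
Let $Z^*$ be the number of non-degenerate singular matrices in $X^{n\times n}$. We use induction on $n$.

First consider those that are not minimally singular. After transposing if necessary, such a matrix has a minimal dependent set of $s$ rows with $3\le s<n$. (For $n=3$ there are no such matrices.) These rows form an $s\times n$ matrix whose left kernel is spanned by a vector $u$ with no zero coordinate. Choose $s-1$ independent columns in it. There are two cases.
\begin{itemize}
\item Some further column is not a multiple of any chosen column. Together with them it forms a non-degenerate singular $s\times s$ matrix, and this determines $u$ up to scaling. Each remaining column has at most $N^{s-1}$ choices. By induction there are $O(N^{n(s-1)+1-\eps_s})$ possibilities.
\item Every further column is such a multiple. Then there are $O(N^{s(s-1)+n-s+1})=O(N^{n(s-1)})$ possibilities.
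\end{itemize}
The other rows have $N^{n(n-s)}$ choices, for a total of $O(N^{-\eps_s}\Theta)$.

Now consider the minimally singular matrices. Starting from $X\setminus\{0\}$, repeatedly remove more than $N^{1-\delta}$ elements lying in one group of rank at most $\delta\log N$. After at most $N^\delta$ steps, a $\delta$-spread set $Y$ remains. For a matrix with no entry in $Y$, there are $O(N^{n^2\delta})$ ways to choose the pieces that contain its entries. The chosen pieces generate a group of rank at most $n^2\delta\log N$. If $\delta$ is small in terms of $n$, Lemma \ref{lm:lowrank} bounds the number of these matrices by $O(N^{-1/2}\Theta)$. Lemma \ref{lm:spread} covers the rest.

We have shown that $Z^*=O(N^{-c}(Z+\Theta))$ for some $c>0$. There are $O(\Theta)$ degenerate matrices, so $Z\le Z^*+O(\Theta)$. For large $N$ it follows that $Z^*=O(N^{-c}\Theta)$.

Finally, let $N=\lfloor1/p\rfloor$. A discrete law with atoms at most $1/N$ is a mixture of uniform laws on $N$-element sets. To see this, represent its atoms by disjoint half-open intervals filling $[0,1)$, and select those containing a point $U+i/N$, where $U$ is uniform on $[0,1/N)$ and $0\le i<N$. Condition on the selected set of each entry, and apply the count to the union of these $n^2$ sets.
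\end{proof}

\section{LU Factorization with Complex Entries}\label{sec:complex}

Here we reduce each pivot to proportional rows and columns, and deduce Theorem \ref{thm:complex}.

\subsection{Bounding a single pivot}
Fix $k\ge3$. For $i<k$, let $R_i$ be the event that rows $i$ and $k$ of the leading $k\times k$ submatrix are proportional and have no zero entry. Define $C_i$ in the same way for columns. Given the first $k-1$ rows, $R_i$ has probability at most $p^{k-1}$.

\begin{lemma}\label{lm:pivot}
For complex entries and fixed $k\ge3$,
\[\P[T=k]=\sum_{i<k}\big(\P[R_i]+\P[C_i]\big)+O_k(p^{k-1+\eps_k}).\]
Moreover, $\P[T=\ell]=O_k(p^{k-1})$ uniformly in $k\le\ell\le n$.
\end{lemma}

\begin{proof}
Suppose that $T=k$ and the leading $k\times k$ submatrix is degenerate. Up to transposition, row $k$ is then a multiple of a non-zero row $i<k$. If $R_i$ fails, then row $k$ is zero or row $i$ has a zero entry. These cases have probability $O(p^k)$. Theorem \ref{thm:structure} now gives the upper bound.

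For the lower bound, each pivot vanishes with conditional probability at most $p$, so $\P[R_i,\,T<k]=O(p^k)$. Two distinct events $R_i,R_{i'}$ together force $T<k$, and the same statements hold for columns. Also $\P[R_i\cap C_j]\le p^{k-1}p^{k-2}\le p^k$. The lower bound follows by inclusion--exclusion.

For the last claim we condition as in \cite[Lemma 3.8]{OUW}. If $T=\ell$, then $\Delta_{\ell-k}\ne0$, with the convention $\Delta_0=1$. Given the first $\ell-k$ rows and columns, the next $k\times k$ Schur complement is an $M_k(p)$. By Theorem \ref{thm:structure} it is singular with probability $O(p^{k-1})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:complex}}
\begin{proof}
We have $\P[T\le2]\le1-(1-p)^2$. In the example equality holds, since $a_{12}a_{21}/a_{11}$ is always a possible value of $a_{22}$.

For $k\ge3$ we have $\P[R_i]\le p^{k-1}$, and in the example $\P[R_i]=(1-p)^{k+1}p^{k-1}$. With Lemma \ref{lm:pivot}, this proves the complex case of Corollary \ref{cor:pivot}; for general $p$, use the example with $N=\lceil1/p\rceil$. In particular $\P[T=3]\le4p^2+O(p^{2+\eps_3})$, with equality in the example.

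Finally, Lemma \ref{lm:pivot} gives $\P[T=\ell]=O(p^3)$ for $\ell\ge4$, and $\P[T=\ell]=O_K(p^{K+3})$ for $\ell\ge K+4$. Hence $\P[4\le T\le n]=O_K(p^3)$.
\end{proof}

\section{LU Factorization with Real Entries}\label{sec:real}

We prove Theorem \ref{thm:real} by treating $T\le2$, $T=3$, and $T\ge4$ in turn. By approximation we may assume that all laws have finite support. Let $\mu_{ij}$ be the law of $a_{ij}$ restricted to $\R^*$, and write $\P[a_{ij}=0]=pz_{ij}$, so that $z_{ij}\in[0,1]$. By \emph{the two examples} we mean $M_n(\xi_p)$ and $M_n(\zeta_p)$. ``Equality'' always means equality up to the stated error term.

\subsection{Collision probabilities}
A \emph{$p$-measure} is a finitely supported measure on $\R^*$ with mass at most $1$ and atoms at most $p$. Put
\[r_{\mu\nu}(\theta)=\sum_x\mu(x)\nu(\theta x),\qquad\En(\mu)=\|r_{\mu\mu}\|_2^2=\|\mu*\mu\|_2^2.\]
We start with a weighted form of Pollard's inequality \cite{Poll}.

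\begin{lemma}\label{lm:pollard}
Let $\mu,\nu$ be $p$-measures with masses $m,m'$, and let $r=r_{\mu\nu}$. For $t\ge0$,
\begin{equation}\label{eq:pollard}
\sum_\theta(r(\theta)-tp)_+\le(m-t)_+(m'-t)_++16p^2.
\end{equation}
Consequently, for $k\ge2$,
\begin{equation}\label{eq:moment}
\sum_\theta r(\theta)^k\le\frac2{k+1}\Big(\frac{m+m'}2\Big)^{k+1}p^{k-1}+O_k(p^{k+1}),
\end{equation}
and $\|r\|_2^2\le(mm'^2-\frac13m'^3)p+O(p^3)$ if $m\ge m'$.
\end{lemma}

\begin{proof}
Lay out the atoms of $\mu$ along $[0,m]$ in order of absolute value, obtaining a step function $x(u)$. Define $y(v)$ on $[0,m']$ from $\nu$ in the same way. The sets $E_\theta=\{(u,v):y(v)=\theta x(u)\}$ are disjoint. Each has area $r(\theta)$, and its horizontal and vertical sections have length at most $p$. Let
\[Q=([t,m]\times[t,m'])\cup[t-2p,t+2p]^2.\]

We claim that $E_\theta\setminus Q$ lies in $\{u\le t\}$ or in $\{v\le t\}$. Otherwise it contains points $(u,v)$ and $(u',v')$ with $u<t<u'$ and $v'<t<v$. Then
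\[|y(v')|\le|y(v)|=|\theta x(u)|\le|\theta x(u')|=|y(v')|.\]
So $|x|$ is constant on $[u,u']$ and $|y|$ is constant on $[v',v]$. These intervals have length at most $2p$, which puts $(u,v)$ in $Q$, a contradiction.

Hence $r(\theta)\le tp+\operatorname{area}(E_\theta\cap Q)$, and \eqref{eq:pollard} follows. The other bounds come from the identity
\begin{equation}\label{eq:layer}
r^k=k(k-1)p^{k-1}\int_0^1t^{k-2}(r-tp)_+\,dt\qquad(0\le r\le p),
\end{equation}
together with $(m-t)_+(m'-t)_+\le(\frac{m+m'}2-t)_+^2$ for \eqref{eq:moment}.
\end{proof}

The link with Section \ref{sec:complex} is that, with $r_j=r_{\mu_{ij}\mu_{kj}}$,
\begin{equation}\label{eq:Ri}
\P[R_i]=\sum_\theta\prod_{j=1}^kr_j(\theta)\le\frac1k\sum_{j=1}^k\sum_\theta r_j(\theta)^k.
\end{equation}
For $\zeta_p$ we have $r_j(2^h)=p(1-p-p|h|)_+$. For $\xi_p$ we have $r_j(\pm2^h)=p(1-p-2p|h|)_+$, apart from an error $O(p^2)$ at $h=0$. By the trapezoid rule, both examples satisfy
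\begin{equation}\label{eq:examples}
\P[R_i]=\P[C_i]=\frac2{k+1}(1-p)^{k+1}p^{k-1}+O_k(p^{k+1}).
\end{equation}

The next lemma is the source of the oscillation. For a $p$-measure $\mu$ of mass $m$, let $\beta=\sum_{x>0}\min\{\mu(x),\mu(-x)\}$. With $\{\cdot\}$ denoting the fractional part, put
\[\omega(x)=\tfrac13-2\{x\}(1-\{x\}),\qquad\gamma(\mu)=\begin{cases}1/3&\text{if }\beta\le1/4,\\4\,\omega\big(\tfrac m{2p}\big)&\text{if }\beta>1/4.\end{cases}\]
The function $\omega$ is Lipschitz, $\gamma\ge-\frac23$, and $4\omega(\frac{1-p}{2p})=2\rho^2-\frac23$.

\begin{lemma}\label{lm:energy}
Every $p$-measure satisfies
\begin{equation}\label{eq:signs}
\En(\mu)\le\tfrac23m^3p-2\beta(m-2\beta)^2p+O(p^3).
\end{equation}
If $m\ge1-p$, then $\En(\mu)\le\frac23m^3p+\gamma(\mu)p^3+O(p^4)$, with equality in the two examples.
\end{lemma}

\begin{proof}
For $x>0$, let $a(x)$ and $b(x)$ be the larger and the smaller of $\mu(x),\mu(-x)$. Their masses are $m-\beta$ and $\beta$. Splitting $\mu$ into even and odd parts, and using $\langle a*a,b*b\rangle\le\|a*b\|_2^2=\|r_{ab}\|_2^2$, we get
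\begin{equation}\label{eq:ab}
\En(\mu)\le\tfrac12\En(a+b)+\tfrac12\En(a-b)\le\En(a)+\En(b)+6\|r_{ab}\|_2^2.
\end{equation}
Applying Lemma \ref{lm:pollard} to the last three terms gives \eqref{eq:signs}.

Next we show that a finitely supported $f:(0,\infty)\to[0,1]$ with sum $s$ satisfies
\begin{equation}\label{eq:omega}
\En(f)\le\tfrac23s^3+\omega(s)s+O(1).
\end{equation}
As in \cite[Section 3.1]{OUW}, we use that $\En(f)=\|\hat f\|_4^4$ is convex, and that $\En(1_A)\le e(l):=\frac13(2l^3+l)$ for a set $A$ of $l$ positive numbers. By convexity we may take $f=1_A+t1_{\{x\}}$, where $x\notin A$, $|A|=l=\lfloor s\rfloor$, and $t=\{s\}$. As a polynomial in $t$, we have $\En(f)=c_0+c_1t+c_2t^2+t^4$ with $c_2\ge4l$. Comparing with the values at $t=0$ and $t=1$ gives
\[\En(f)\le(1-t)e(l)+te(l+1)-4lt(1-t),\]
which is \eqref{eq:omega}. Equality holds up to $O(1)$ when $A\cup\{x\}$ is a geometric progression ending in $x$.

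For the second claim we may assume $\En(\mu)\ge\frac23m^3p-p^3$. Then $\beta(m-2\beta)^2=O(p^2)$ by \eqref{eq:signs}. If $\beta\le\frac14$, then $\beta=O(p^2)$ and \eqref{eq:ab} gives $\En(\mu)\le\En(a)+O(p^4)$. Apply \eqref{eq:omega} to $a/p$. If $\beta>\frac14$, then $\|a-b\|_1=O(p)$ and \eqref{eq:ab} gives $\En(\mu)\le\frac12\En(a+b)+O(p^4)$. Apply \eqref{eq:omega} to $(a+b)/(2p)$. These steps are equalities for $\zeta_p$ and $\xi_p$, respectively.
\end{proof}

We also need to know the near-maximizers of $\En$. For a real $q$ with $|q|>1$, call
\[S=\{q^h:|h|\le\tfrac1{2p}\}\qquad\text{and}\qquad S=\{\pm q^h:|h|\le\tfrac1{4p}\}\]
\emph{progressions} of type $\sigma=0$ and $\sigma=1$, respectively. Related stability results for sets of integers are in \cite{SX}. We use Freiman's theorem: a finite $I\subset\R$ with $|I+I|\le3|I|-4$ lies in an arithmetic progression with $|I+I|-|I|+1$ terms \cite[Chapter 5]{TV}.

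\begin{lemma}\label{lm:stable}
Let $p\to0$ along a sequence, and let $\mu$ be $p$-measures with $\En(\mu)\ge(\frac23-o(1))p$. Along a subsequence, a dilate of $\mu$ is within $o(1)$ in $\ell^1$ of $p1_S$, for progressions $S$ of a fixed type.
\end{lemma}

\begin{proof}
Let $r=r_{\mu\mu}$. By \eqref{eq:pollard}, \eqref{eq:layer}, and monotonicity in $t$,
\begin{equation}\label{eq:tight}
\sum_\theta(r(\theta)-tp)_+\to(1-t)^2\qquad(0<t<1).
\end{equation}
Hence $\sum\mu(x)^2=\max r=(1-o(1))p$, so $\mu$ is within $o(1)$ of the uniform law on a set $A$ of size $N=(1+o(1))/p$. Such a change alters $\En$ by $o(p)$, so we may assume that $\mu$ is this law and $p=1/N$.

By \eqref{eq:signs}, after passing to a subsequence and deleting $o(N)$ points, either $A=-A$ or $A\cap(-A)=\emptyset$. In the first case, the positive half of $A$ satisfies the hypothesis with $2p$ in place of $p$. It therefore suffices to treat the second case and obtain a progression of type $0$.

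Put $\psi(\theta)=1-|A\cap\theta A|/N$ and $D_t=\{\psi\le t\}$. Then
\[\psi(\theta\theta')\le\psi(\theta)+\psi(\theta'),\qquad\psi(1/\theta)=\psi(\theta),\qquad\psi(-1)=1.\]
The functions in \eqref{eq:tight} are convex, so their derivatives converge. This gives $|D_t|=(2t+o(1))N$ for $0<t<1$.

The map $\log|\cdot|$ is injective on $D_{1/3}$. Its image $I$ satisfies $0\in I=-I$ and $|I+I|\le|D_{2/3}|=(2+o(1))|I|$. By Freiman's theorem, $I\subset\{hg:h\in\mathbb Z,\ |h|\le(\frac13+o(1))N\}$ for some $g>0$.

Fix an integer $l\ge3$ and let $t=1/(3l)$. If $\theta\in D_t$, then $\theta^l\in D_{1/3}$. So the image of $D_t$ lies in $\{hg:|h|\le(t+o(1))N\}$ and misses only $o(N)$ of its points. Taking products of two elements, for every $|h|\le(2t-o(1))N$ we find a unique $\theta_h\in D_{2t}$ with $\log|\theta_h|=hg$. Put $q=\theta_1$, which does not depend on $l$. The quotient $\theta_{h+1}/(q\theta_h)$ lies in $D_{6t}\cap\{\pm1\}=\{1\}$, so $\theta_h=q^h$.

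By subadditivity, $\psi(q^h)\le|h|/N+2t+o(1)$ for $|h|\le N$. As $l$ is arbitrary, $\sum_{|h|\le N}|A\cap q^hA|\ge(1-o(1))N^2$. Thus almost all pairs in $A$ have a ratio $q^h$ with $|h|\le N$. After a dilation, almost all elements of $A$ are powers of $q$. Discarding the $o(N)$ smallest and largest exponents leaves the others in an interval of length $N$.
\end{proof}

\subsection{Bounding $T\le2$}

\begin{lemma}\label{lm:two}
Let $y=\max_{i,j\le2}(1-z_{ij})$, and let $\bar\gamma$ be the mean of $\gamma(\mu_{ij})$ over $i,j\le2$. Then
\[\P[T\le2]\le\tfrac53p-\tfrac12yp^2+(\bar\gamma-1+O(y))p^3+O(p^4),\]
with equality in the two examples.
\end{lemma}

\begin{proof}
We have
\[\P[T\le2]=pz_{11}+p^2(1-pz_{11})z_{22}(z_{12}+z_{21}-pz_{12}z_{21})+\P[a_{11}a_{22}=a_{12}a_{21}\ne0].\]
Since $\|r_{\mu\nu}\|_2^2=\langle r_{\mu\mu},r_{\nu\nu}\rangle$, the last term satisfies
\begin{equation}\label{eq:four}
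\langle r_{\mu_{11}\mu_{12}},r_{\mu_{21}\mu_{22}}\rangle\le\frac14\sum_{i,j\le2}\En(\mu_{ij}).
\end{equation}
Apply Lemma \ref{lm:energy} with masses $1-pz_{ij}$. The coefficient of $p^3$ is $\bar\gamma-3+2+O(y)$. The terms of lower order are
\[\tfrac23p+(p-\tfrac12p^2)z_{11}+p^2\big[z_{22}(z_{12}+z_{21})-\tfrac12(z_{12}+z_{21}+z_{22})\big].\]
The bracket is at most $\frac12z_{12}z_{21}z_{22}$, as one checks at the vertices of the cube. So these terms sum to at most $\frac53p-\frac12yp^2$.
\end{proof}

\subsection{Bounding $T=3$}
One new family of singular matrices appears at order $p^3$. Call a matrix \emph{skew} if it is obtained from
\begin{equation}\label{eq:skew}
\begin{pmatrix}x&y&1\\-y&-x&1\\1&1&0\end{pmatrix},\qquad xy\ne0,
\end{equation}
by permuting and rescaling rows and columns. With the zero in position $(3,3)$, this means that the other entries are non-zero and
\begin{equation}\label{eq:skeweq}
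\frac{a_{11}}{a_{22}}=-\frac{a_{31}}{a_{32}}\cdot\frac{a_{13}}{a_{23}},\qquad\frac{a_{21}}{a_{12}}=-\frac{a_{31}}{a_{32}}\cdot\frac{a_{23}}{a_{13}}.
\end{equation}

\begin{lemma}\label{lm:skew}
Let $\Gamma\subset\R^*$ have rank one, and let $X\subset\Gamma\cup\{0\}$ have $N$ elements. All but $O(N^5)$ non-degenerate singular matrices in $X^{3\times3}$ are skew. All but $O(N^5)$ skew matrices in $X^{3\times3}$ have no vanishing $2\times2$ minor.
\end{lemma}

\begin{proof}
Take a non-degenerate singular matrix. Write its determinant as $e_1+e_2+e_3-o_1-o_2-o_3$, where the $e_i$ and $o_j$ are the products over even and odd permutations. Note that $e_1e_2e_3=o_1o_2o_3$. Split the non-zero terms into minimal vanishing subsums. By Theorem \ref{thm:AV}, the ratios within each subsum have $O(1)$ choices. A singular matrix with two zeros in one row or column is degenerate, which leaves three cases.

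\smallskip\noindent\emph{No zero entry.} Suppose that $e_i=o_j$. The other two even terms then have the same sum and product as the other two odd terms, so the even and odd terms can be matched in equal pairs. Each pair shares one entry, whose cofactor vanishes. The three shared entries form a row or a column, so the matrix is degenerate. Hence $e_i\ne o_j$ for all $i,j$.

This excludes a splitting into three subsums. It also shows that, if there are two subsums, neither has equally many even and odd terms. In that case $e_1e_2e_3=o_1o_2o_3$ determines the ratio between the two up to $O(1)$ choices. So all ratios $e_i/o_j$ have $O(1)$ choices. Together with the first row and column, they determine the matrix.

\smallskip\noindent\emph{One zero entry}, say $a_{33}$. Rescale so that $a_{13}=a_{23}=a_{31}=a_{32}=1$. The equation becomes $a_{12}+a_{21}=a_{11}+a_{22}$. If there is one subsum, then five of the original entries determine the rest up to $O(1)$ choices. Of the three splittings into pairs, two give degenerate matrices and the third gives \eqref{eq:skew}.

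\smallskip\noindent\emph{Two or three zero entries.} If only $a_{11}$ and $a_{22}$ vanish, then three terms remain. Their ratios determine $a_{31}$ and $a_{33}$ from the other five non-zero entries. If the diagonal vanishes, then five non-zero entries determine the sixth.

\smallskip
For the last claim, a $2\times2$ minor of \eqref{eq:skew} vanishes only if $x=\pm y$.
\end{proof}

\begin{lemma}\label{lm:three}
Let $p\to0$. Suppose that $z_{ij}\to1$ for $i,j\le2$, and that $\|\mu_{ij}-p1_S\|_1\to0$ for $i,j\le3$, where $S$ is a progression of type $\sigma$. Then
\[\P[T=3]\le2p^2+\big(\tfrac73\sigma-\tfrac{49}{15}\big)p^3+o(p^3).\]
Equality holds in the two examples, with $\sigma=1$ for $\xi_p$ and $\sigma=0$ for $\zeta_p$.
\end{lemma}

\begin{proof}
We consider only the leading $3\times3$ submatrix. Let $W=\{ab/c:a,b,c\in S\}$, a set of size $O(1/p)$. Call an entry \emph{stray} if it lies outside $W\cup\{0\}$, and put $\tau=\sum_{i,j}\P[a_{ij}\text{ is stray}]=o(1)$. In the two examples, after a dilation, $\tau=0$.

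\smallskip\noindent\emph{Step 1: proportional rows and columns.} Suppose that $R_i$ holds and its two rows contain a stray entry. Then another of their entries lies outside $S$. Any two of the six positions extend to four positions that determine the other two. So this event has probability $o(\tau p^2)$.

For the rest of $R_i$, apply \eqref{eq:Ri} and \eqref{eq:moment} to the laws restricted to $W$. Removing mass $t=o(1)$ from one of the six laws lowers the bound $\frac12p^2$ by $(\frac13+o(1))tp^2$. Put $w=z_{13}+z_{23}+z_{31}+z_{32}$. Summing over the four events gives
\begin{equation}\label{eq:main}
\sum_{i\le2}(\P[R_i]+\P[C_i])\le2p^2-\big(\tfrac83+w+\tfrac43z_{33}\big)p^3-\tfrac14\tau p^2+o(p^3).
\end{equation}
By \eqref{eq:examples}, equality holds in the two examples.

\smallskip\noindent\emph{Step 2: inclusion--exclusion.} Let $\mathcal D$ be the event that $T=3$ and the matrix is degenerate. Up to $O(p^4)$, we obtain $\P[\mathcal D]$ from the left side of \eqref{eq:main} by subtracting the probabilities of the events in (a) and (b), and adding those in (c) and (d). In each event, the entries not declared zero are non-zero.
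\begin{enumerate}[(a)]
\item A given pair of rows and a given pair of columns are both proportional, and the pairs are not both $\{1,2\}$. There are eight such events.
\item $a_{11}=0$ and $R_2$ holds; or $a_{11}=0$ and $C_2$ holds.
\item $a_{ij}=a_{3j}=0$ and rows $i$ and $3$ are proportional, where $i\le2$ and $(i,j)\ne(1,1)$; or the transpose of one of these five events.
\item The third row is zero; or the third column is zero.
\end{enumerate}

To check this, sort the matrices by their number of zeros. With no zero, discard those of rank one, which have probability $O(p^4)$. At most one pair of rows and one pair of columns are then proportional. On $R_i$, the minor $\Delta_2$ vanishes exactly when columns $1$ and $2$ are proportional, and symmetrically on $C_i$. So (a) corrects both for double counting and for $\Delta_2=0$.

With one zero, a dependent pair contains no zero. The coincidences just described now have probability $O(p^4)$, and only the correction (b) is needed. With two or more zeros, the events $R_i$ and $C_i$ have probability $O(p^4)$. Up to $O(p^4)$, what remains of $\mathcal D$ is (c) and (d). These events are disjoint, and they meet $\{T<3\}$ with probability $O(p^4)$.

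\smallskip\noindent\emph{Step 3: the terms of order $p^3$.} Consider an event in (a)--(d), or the event that the matrix is skew with its zero in a given position. It prescribes $s$ zeros and $3-s$ equations. Whichever non-zero entry we single out, the equations can be solved for $3-s$ other entries. So replacing the $\mu_{ij}$ by $p1_S$, one at a time, changes its probability by $o(p^3)$.

Give $\pm q^h$ the coordinate $u=(1+\sigma)ph$. The group generated by $S$ then has $1/p$ elements per unit length, and $S$ corresponds to $[-\frac12,\frac12]$. A ratio of two entries takes a given value with coordinate $u$ with probability $p\Lambda(u)+O(p^2)$, where $\Lambda(u)=(1-|u|)_+$. Passing from Riemann sums to integrals, each event in (a) has probability $p^3$ times
\[\iint\Lambda(u)\Lambda(v)(1-|u|-|v|)_+\,du\,dv=4\big(\tfrac1{12}+\tfrac1{120}\big)=\tfrac{11}{30},\]
up to $o(p^3)$. Here $u$ and $v$ are the coordinates of the ratios of the two rows and of the two columns. In the same way, the coefficient is $\int\Lambda^3=\frac12$ in (b), $z_{ij}z_{3j}\int\Lambda^2=\frac23z_{ij}z_{3j}$ in (c), and $z_{31}z_{32}z_{33}$ in (d), with the transposed formulas for columns.

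Adding these terms to \eqref{eq:main} gives $\P[\mathcal D]\le2p^2+\Phi p^3-\frac14\tau p^2+o(p^3)$, where
\[\Phi=-\tfrac{33}5+\tfrac13(z_{32}+z_{23}-z_{31}-z_{13})+z_{33}\big(\tfrac23w-\tfrac43+z_{31}z_{32}+z_{13}z_{23}\big).\]
This is linear in $z_{33}$. At $z_{33}=0$ it is at most $-\frac{33}5+\frac23$. At $z_{33}=1$ it increases in each of the other variables. Its maximum is therefore $-\frac{33}5+\frac{10}3=-\frac{49}{15}$, attained when all $z_{ij}=1$.

If $\sigma=0$, then \eqref{eq:skeweq} has no solution in $S$. If $\sigma=1$, the probability of a skew matrix with its zero at $(i,j)$ is $z_{ij}p^3$ times
\[\iint\Lambda(u)\Lambda(v)\Lambda(u+v)\Lambda(u-v)\,du\,dv=2\int_0^{1/2}(1-v)(1-2v)^2\,dv=\tfrac7{24},\]
up to $o(p^3)$. Eight positions of the zero are compatible with $T=3$. By Lemma \ref{lm:skew}, the non-degenerate matrices with no stray entry contribute at most $\frac73\sigma p^3+o(p^3)$ to $\P[T=3]$, with equality in the two examples.

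\smallskip\noindent\emph{Step 4: stray entries.} It remains to show that the non-degenerate singular matrices with a stray entry have probability $o(\tau p^2)$, since the term $-\frac14\tau p^2$ then absorbs them. Let $\eps=\eps_3$. If $\tau\ge p^{\eps/2}$, this follows from Theorem \ref{thm:structure}. So suppose that $\tau<p^{\eps/2}$, and fix a column.

First let the column contain at least two stray entries, and condition on it. If it has no zero, divide each row by its entry in this column. Singularity then says that three independent points of the plane are collinear, and their coordinates are independent with atoms at most $p$. Reduce to uniform laws as in the proof of Theorem \ref{thm:structure}. Lemma \ref{lm:flats} with $d=2$ and $j=1$ bounds the probability by $O(p^{2-\eps/4})$. If the column has a zero, that costs a factor $p$, and the conditional probability of singularity is at most $2p$. In total we get $O(\tau^2p^{2-\eps/4})=o(\tau p^2)$.

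Now let the column contain exactly one stray entry, say the first, and let $\nu$ be the stray part of the law of that entry. Multiply the column by an independent uniform element of $S$. This affects neither singularity nor degeneracy. The new column equals $(x_1,x_2,x_3)$ with probability at most
\[\frac{p^2}{|S|}\sum_{s\in S}\nu(x_1/s),\]
and $x_2,x_3$ lie in the set $SW\cup\{0\}$, whose size is of order $1/p$. This measure is at most $O(\tau)$ times a product of probability laws with atoms $O(p)$. Theorem \ref{thm:structure} gives the bound $O(\tau p^{2+\eps})$.
\end{proof}

\subsection{Bounding $T\ge4$}
Lemma \ref{lm:pivot}, together with \eqref{eq:moment}, \eqref{eq:Ri}, and \eqref{eq:examples}, proves the real case of Corollary \ref{cor:pivot}. Both examples attain the bound. For late pivots we use the following result of Hunter, Kwan, and Sauermann \cite{HKS}, in the form stated in \cite[Theorem 1.1]{Pola}.

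\begin{theorem}\label{thm:HKS}
There is an absolute constant $c>0$ such that $\P[\det M_k(\frac12)=0]\le e^{-ck}$ for all $k\ge1$, provided that the entries are real.
\end{theorem}

By this and Lemma \ref{lm:pivot}, $\P[T=\ell]\le\min\{Cp^4,e^{-c\ell}\}$ for $\ell\ge5$. These terms sum to $O(p^4\log(1/p))$. Hence, uniformly in $n\ge4$,
\begin{equation}\label{eq:late}
\P[4\le T\le n]\le\tfrac{12}5p^3+o(p^3),
\end{equation}
with equality in the two examples.

\subsection{Proof of Theorem \ref{thm:real}}
\begin{proof}
By Lemmas \ref{lm:two} and \ref{lm:three}, the two examples satisfy $\P[T\le3]=\frac53p+2p^2+b_\sigma p^3+o(p^3)$, where
\[b_1=\big(2\rho^2-\tfrac53\big)+\big(\tfrac73-\tfrac{49}{15}\big)=2\rho^2-\tfrac{13}5,\qquad b_0=-\tfrac23-\tfrac{49}{15}=-\tfrac{59}{15}.\]
Adding \eqref{eq:late} gives the two stated formulas. It remains to prove that every real $M_3(p)$ satisfies
\begin{equation}\label{eq:goal}
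\P[T\le3]\le\tfrac53p+2p^2+b_1p^3+o(p^3).
\end{equation}

Suppose that this fails by a fixed multiple of $p^3$ along a sequence $p\to0$. We know that $\P[T\le2]\le\frac53p+O(p^3)$ and $\P[T=3]\le2p^2+o(p^2)$, so both are equalities up to $o(p^2)$. By Lemma \ref{lm:two}, $z_{ij}\to1$ for $i,j\le2$. By \eqref{eq:four}, $\En(\mu_{11})=(\frac23+o(1))p$. By Lemma \ref{lm:pivot}, each of $R_1,R_2,C_1,C_2$ has probability $(\frac12+o(1))p^2$.

We now align the nine laws. Fix $i\le2$, and let $\bar r$ be the mean of the three functions $r_j$ in \eqref{eq:Ri}. By convexity, $\bar r$ satisfies \eqref{eq:pollard} with $m=m'=1$. Write $\max\bar r=sp$. Then \eqref{eq:layer} gives
\[\P[R_i]\le\sum_\theta\bar r(\theta)^3\le6p^2\int_0^st(1-t)^2\,dt+O(p^4),\]
so $s\to1$. Thus a single $\theta$ satisfies, for all three $j$,
\[\sum_x\min\{\mu_{ij}(x),\mu_{3j}(\theta x)\}\ge r_j(\theta)/p\ge1-o(1).\]
Multiply row $i$ by this $\theta$, which does not change $T$. Do so for $i=1,2$, and then treat the columns in the same way. All nine laws are now within $o(1)$ of each other in $\ell^1$.

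By Lemma \ref{lm:stable}, after passing to a subsequence and dilating the matrix, the hypotheses of Lemma \ref{lm:three} hold for some type $\sigma$. If $\sigma=0$, then $\bar\gamma=\frac13$. If $\sigma=1$, then $\bar\gamma=2\rho^2-\frac23+o(1)$. Lemmas \ref{lm:two} and \ref{lm:three} give $\P[T\le3]\le\frac53p+2p^2+b_\sigma p^3+o(p^3)$. Since $b_0<b_1$, this contradicts the choice of the sequence and proves \eqref{eq:goal}.
\end{proof}

\end{document}
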